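# Smooth subdifferentials of a perturbed minimal time function in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, He and Jiang expressed the Fréchet and proximal subdifferentials of a perturbed minimal time function through those of the perturbation and the support function of the dynamics $U$. We determine when their formula remains true for subdifferentials defined by smooth test functions. Our perturbations are center Lipschitz on their domain with a small constant and satisfy a Slater condition; all indicator functions of closed sets qualify. For $C^1$ test functions on a separable normed space, the formula holds for all such perturbations if and only if the space has a Lipschitz $C^1$ bump function or the relevant slices of $U$ of depth $\varepsilon$ have measure of noncompactness $O(\varepsilon)$. For quadratic test functions on a Banach space, it holds for all such perturbations and all $U$ if and only if every symmetric operator into the dual factors through a Hilbert space. In dimension $n$, the quadratic term needed for the distance to a normalized quadric has worst-case order $\sqrt n$.

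**Keywords** Perturbed minimal time function · Viscosity subdifferential · Second-order subjet · Measure of noncompactness · Factorization through a Hilbert space

## 1 Introduction

Let $X$ be a real normed space, let $U\subset X$ be nonempty, bounded, closed and convex with $M:=\sup_{u\in U}\|u\|>0$, and let $f:X\to(-\infty,+\infty]$ be proper and lower semicontinuous. The perturbed minimal time function is

$$T^f(y):=\inf\{t+f(y+tu):\ t\ge0,\ u\in U\}.\tag{1.1}$$

When $f$ is the indicator function $I_S$ of a closed set $S$, this is the minimal time function $T_S$. If moreover $U$ is the closed unit ball $B$, it is the distance function $d_S$. Our subject is the formula

$$\partial T^f(x)=\partial f(x)\cap\{\xi\in X^*:\ \Im_U(-\xi)\le1\},\tag{1.2}$$

where $T^f(x)=f(x)$ and $\Im_U$ is the support function of $U$.

For $T_S$, the Fréchet and proximal versions of (1.2) were obtained in increasing generality by Colombo and Wolenski [3], He and Ng [7], and Jiang and He [10]. Wang, Li and Xu [15] treated perturbed distance functions. Zhang, He and Jiang [16] proved both versions in every normed space for $f$ center Lipschitz at $x$ with constant $L<1/M$. Nam [13] showed that this condition is needed only on $\operatorname{dom}f$, and he added the Hölder subdifferentials. Further results on infimal convolutions are given in [6,8].

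The subdifferentials in [13,16] are defined by remainders such as $\sigma\|v\|^2$. The theory of viscosity solutions uses smooth test functions instead [2,4,5]. In a Hilbert space, $C^1$ and quadratic test functions give the Fréchet and proximal subdifferentials again. In other spaces they can give smaller sets, and the proofs in [13,16] do not turn a test function for $f$ into one for $T^f$. To our knowledge, it has not been determined when this can be done.

We give exact criteria for perturbations that satisfy Nam's hypothesis and a Slater condition (Theorems 3.1 and 4.1). The first-order criterion assumes that $X$ is separable. Whenever a criterion fails, there is a counterexample with $f=I_S$, so no smaller bound on $L$ can help. For distance functions we obtain the following.

- In a separable Banach space, the formula with $C^1$ test functions holds for all closed sets exactly when $X^*$ is separable.
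- In a Banach space, the formula with quadratic test functions holds for all closed sets and all equivalent norms exactly when every symmetric operator $X\to X^*$ factors through a Hilbert space. This is property (D) of Kalton, Konyagin and Veselý [11].

The two theorems of [16] have the same hypotheses, but their smooth versions are independent. In $C[0,1]$ the first-order formula fails, while the second-order formula holds by Grothendieck's theorem. In $\ell_p$, $1<p<2$, with a suitable equivalent norm, the opposite happens.

## 2 Preliminaries

We write $B(x;r)$ for an open ball, $B^*$ for the closed dual unit ball, and $\Im_U(\xi):=\sup_{u\in U}\langle\xi,u\rangle$. Derivatives are Fréchet derivatives. A bounded operator $A:X\to X^*$ is *symmetric* if $\langle Ay,z\rangle=\langle Az,y\rangle$, and we then put $q_A(y):=\langle Ay,y\rangle$. A *Hilbertian seminorm* is the square root of a nonnegative continuous quadratic form. The operator $A$ factors through a Hilbert space exactly when $\|Ay\|\le p(y)$ for all $y$ and some Hilbertian seminorm $p$.

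Let $h:X\to(-\infty,+\infty]$ be finite at $x$.

- The *viscosity subdifferential* $\partial^Vh(x)$ consists of the derivatives $\varphi'(x)$, where $\varphi$ is $C^1$ near $x$, $\varphi\le h$ near $x$, and $\varphi(x)=h(x)$.
- The *quadratic subdifferential* $\partial^Qh(x)$ consists of those $\xi\in X^*$ for which some symmetric $A$ satisfies
$$h(x+v)\ge h(x)+\langle\xi,v\rangle-q_A(v)-o(\|v\|^2).$$
It is the projection to $X^*$ of the second-order subjet.

Let $\partial$ be either of these. We call $f$ *$\partial$-admissible at* $x\in\operatorname{dom}f$ if

(H1) $|f(y)-f(x)|\le L\|y-x\|$ for all $y\in\operatorname{dom}f$, where $0\le L<1/M$;

(H2) some $\xi_0\in\partial f(x)$ satisfies $\Im_U(-\xi_0)<1$.

For example, $I_S$ is admissible in both senses at every $x\in S$. So is $J+I_S$ if $J$ is Lipschitz on $X$ with constant less than $1/M$ and is either convex or $C^2$.

**Proposition 2.1** *Let $f(0)=0$, let (H1) hold at $x=0$, and let $\partial\in\{\partial^V,\partial^Q\}$.*

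1. *We have $T^f(0)=0$, and the inclusion $\subset$ holds in (1.2).*
2. *Let $\varphi,\varphi_0$ be $C^1$ near $0$ and vanish at $0$, with $\Im_U(-\varphi_0'(0))<1$. Suppose that $f\ge\max\{\varphi,\varphi_0\}-\omega(\|\cdot\|)$ near $0$, where $\omega\ge0$ is nondecreasing. Then there is $K>0$ such that, for all small $y$,*
$$T^f(y)\ge\inf\{t+\varphi(y+tu):\ u\in U,\ 0\le t\le K|\varphi(y)-\varphi_0(y)|\}-\omega(K\|y\|).\tag{2.1}$$
3. *Every $\xi\in\partial f(0)$ with $\Im_U(-\xi)<1$ belongs to $\partial T^f(0)$.*

*Proof* (1) As in [13,16], (H1) gives

$$t+f(y+tu)\ge(1-LM)t-L\|y\|.\tag{2.2}$$

Hence $T^f(0)=0$. The inclusion follows from $T^f\le f$ and $T^f(-tu)\le t$.

(2) Denote the infimum in (2.1) by $m(y)$. Near $0$ we have $m(y)\le\varphi(y)\le C\|y\|$ and $\Im_U(-\varphi_0'(y))\le1-c$, for some $C,c>0$. Put $K_1:=(C+L)/(1-LM)$ and $K:=\max\{1/c,1+K_1M\}$.

If $t\ge K_1\|y\|$, then (2.2) yields $t+f(y+tu)\ge m(y)$. Otherwise $\|y+tu\|\le K\|y\|$, so it suffices to check that $t+\max\{\varphi,\varphi_0\}(y+tu)\ge m(y)$. This is clear if $t\le K|\varphi(y)-\varphi_0(y)|$. For larger $t$, the mean value theorem gives

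$$t+\varphi_0(y+tu)\ge\varphi_0(y)+ct\ge\varphi(y)\ge m(y).$$

(3) Apply (2) with $\varphi=\varphi_0$. For $\partial^V$ take $\omega=0$. For $\partial^Q$ take $\varphi=\xi-q_A$ and $\omega(r)=o(r^2)$. □

*Remark 2.1* After a translation, we may always assume that $x=0$ and $f(0)=0$. By Proposition 2.1, only functionals with $\Im_U(-\xi)=1$ can violate (1.2).

For such a functional $\xi$, put

$$\Delta(u):=1+\langle\xi,u\rangle,\qquad U_\varepsilon:=\{u\in U:\ \Delta(u)\le\varepsilon\}.$$

Then $\Delta\ge0$ on $U$, and the slice $U_\varepsilon$ is nonempty for every $\varepsilon>0$. If $\varphi=\xi-g$, then

$$t+\varphi(y+tu)=\varphi(y)+t\Delta(u)-\big(g(y+tu)-g(y)\big).\tag{2.3}$$

The *measure of noncompactness* $\chi(E)$ of a bounded set $E$ is the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $E$.

A *bump* is a nonzero function with bounded support. From a Lipschitz $C^1$ bump, by translation, scaling and composition with a real function, one obtains a *cutoff*: a Lipschitz $C^1$ function $b:X\to[0,1]$ that vanishes near $0$ and equals $1$ for $\|y\|\ge1$. We use two standard facts.

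(F1) A separable Banach space has a Lipschitz $C^1$ bump if its dual is separable, and has no $C^1$ bump otherwise; see [5, Chap. II] and [12].

(F2) If $\eta$ is continuous near $0$, is $C^1$ off $0$, and $\eta'(y)\to0$ as $y\to0$, then $\eta$ is $C^1$ near $0$ and $\eta'(0)=0$. This follows from the mean value theorem.

## 3 Viscosity subdifferential of a minimal time function

**Theorem 3.1** *Let $X$ be a separable normed space and let $\Im_U(-\xi)=1$. The following assertions are equivalent.*

(a) *If $f$ is $\partial^V$-admissible at $x$ and $\xi\in\partial^Vf(x)$, then $\xi\in\partial^VT^f(x)$.*

(b) *If $g\in C^1(X)$, $g(y)=O(\|y\|^2)$ near $0$, and $S=\{y:\langle\xi,y\rangle\le g(y)\}$, then $\xi\in\partial^VT_S(0)$.*

(c) *The space $X$ has a Lipschitz $C^1$ bump, or $\chi(U_\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0+$.*

*Proof* Take unit norming functionals for a dense sequence in $X\setminus\{0\}$, and repeat each infinitely often. This gives $(x_n^*)_{n\ge1}$ with $\limsup_n\langle x_n^*,y\rangle=\|y\|$ for all $y$. Set

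$$|y|:=\Big(\sum_n2^{-n}\langle x_n^*,y\rangle^2\Big)^{1/2}.$$

This is a norm, $|y|\le\|y\|$, and $|\cdot|^2$ is a continuous quadratic form.

**(a)⇒(b).** The function $I_S$ is admissible at $0$, and $\xi-g\le I_S$.

**(c)⇒(a).** Let $\varphi=\xi-g$ and $\varphi_0$ be test functions for $f$ at $0$ with derivatives $\xi$ and $\xi_0$. Then $g(0)=0$, $g'(0)=0$, and (2.1) holds with $\omega=0$.

Suppose first that $X$ has a cutoff $b$. This case is known, since viscosity and Fréchet subgradients then agree [5, Chap. VIII]; we recall the argument. By (2.1) and (2.3), $T^f(y)\ge\langle\xi,y\rangle-o(\|y\|)$. Hence there are positive numbers $\alpha_k\to0$ such that, for large $k$,

$$T^f(y)\ge\langle\xi,y\rangle-\alpha_k2^{-k}\qquad(2^{-k}\le\|y\|\le2^{1-k}).$$

Put $\eta(y):=\sum_{k\ge1}\alpha_k2^{-k}b(2^ky)$. The derivative of the $k$th term is $O(\alpha_k)$ and vanishes unless $\|y\|$ is comparable to $2^{-k}$. By (F2), $\xi-\eta$ is a test function for $T^f$ with derivative $\xi$.

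Now suppose that $\chi(U_\varepsilon)=O(\varepsilon)$. Since $U$ is bounded, there is $D\ge1$ such that every $U_\varepsilon$ contains a finite $2D\varepsilon$-net of itself. Choose an integer $j_0\le0$ with $U_{2^{-j_0}}=U$. For $k\ge1$, let $N_k$ be the union of these nets for $\varepsilon=2^{-j}$, $j_0\le j\le k$. Given $u\in U$, the largest $j\le k$ with $\Delta(u)\le2^{-j}$ satisfies $2^{-j}\le\max\{2\Delta(u),2^{-k}\}$. Therefore

$$\operatorname{dist}(u,N_k)\le4D\big(\Delta(u)+2^{-k}\big).\tag{3.1}$$

For small $y$, put

$$\tau(y):=\big(K^2(\varphi(y)-\varphi_0(y))^2+|y|^2\big)^{1/2},$$

$$\ell(y):=\sup\{\|g'(z)\|:\ \|z\|\le\|y\|+4M\tau(y)\}.$$

The function $\tau$ is Lipschitz and vanishes at $0$, and it is positive and $C^1$ off $0$. Also $\ell(y)\to0$ as $y\to0$. We work in a ball on which $\ell\le1/(4D)$ and $\tau<1/2$.

Let $Z_k:=\{i4^{-k}u:\ u\in N_k,\ i=0,1,\dots,2^{k+1}\}$ and $\lambda_k:=4^k\operatorname{card}Z_k$. On the open set where $2^{-k-1}<\tau(y)<2^{1-k}$, define the $C^1$ function

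$$h_k(y):=\frac1{\lambda_k}\log\sum_{z\in Z_k}e^{\lambda_k(g(y+z)-g(y))}+(M+2)4^{-k}.$$

The first term exceeds $\max_{z\in Z_k}(g(y+z)-g(y))$ by an amount in $[0,4^{-k}]$. Its derivative is a convex combination of the functionals $g'(y+z)-g'(y)$. Since $\|z\|\le M2^{1-k}\le4M\tau(y)$, we get

$$0\le h_k(y)\le2M\ell(y)2^{-k}+(M+3)4^{-k},\qquad\|h_k'(y)\|\le2\ell(y).\tag{3.2}$$

Let $u\in U$ and $0\le t\le\tau(y)$. By (3.1), some $z\in Z_k$ satisfies

$$\|tu-z\|\le4Dt\big(\Delta(u)+2^{-k}\big)+M4^{-k}.$$

Thus $g(y+tu)-t\Delta(u)\le g(y+z)+(M+2)4^{-k}$. By (2.1) and (2.3), $T^f\ge\varphi-h_k$ wherever $h_k$ is defined.

Take a smooth partition of unity $(\theta_k)_{k\in\mathbb Z}$ on $(0,\infty)$ with $\operatorname{supp}\theta_k\subset(2^{-k-1},2^{1-k})$ and $|\theta_k'|\le C2^k$. Set

$$\eta(y):=\sum_k\theta_k(\tau(y))h_k(y),\qquad\eta(0):=0.$$

Each point lies in the supports of at most two terms. By (3.2), $\eta(y)\to0$ and $\|\eta'(y)\|=O(\ell(y)+\tau(y))$ as $y\to0$. By (F2), $\varphi-\eta$ is a test function for $T^f$ with derivative $\xi$.

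**(b)⇒(c).** Assume (b) and $\limsup_{\varepsilon\to0+}\chi(U_\varepsilon)/\varepsilon=\infty$. We construct a target for which every test function produces a bump. The construction pulls back a smooth function on $c_0$ through a weak\* null sequence, a device used for another purpose by Bates [1].

*Step 1: parameters.* The space $X$ is infinite-dimensional, so $Y:=\ker\xi\ne\{0\}$. We can therefore fix $e$ with $\langle\xi,e\rangle=1$ and $R:=|e|\ge2M+2$. For each $r\in\{1,1/2,1/3,\dots\}$, choose $\varepsilon_r\in(0,1/2)$ with

$$\delta_r:=\varepsilon_r/r<\chi(U_{\varepsilon_r})\le M.$$

Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union. Bounded subsets of $E_n$ are totally bounded, so some $u_n^r\in U_{\varepsilon_r}$ has $\operatorname{dist}(u_n^r,E_n)>\delta_r$. The Hahn–Banach theorem gives unit functionals $\zeta_n^r$ that vanish on $E_n$ and satisfy $\langle\zeta_n^r,u_n^r\rangle>\delta_r$. For fixed $r$, the sequence $(\zeta_n^r)_n$ is weak\* null.

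Let $(r_k)$ be a sequence in $\{1,1/2,1/3,\dots\}$ that takes each value infinitely often. Choose $t_k>0$ with

$$t_{k+1}\le t_k/10,\qquad(\|e\|+M)t_k\le r_k/2.$$

*Step 2: the target.* By (F1), there is a cutoff $\Gamma$ on $c_0$. Fix $C^1$ functions $\beta,\kappa:\mathbb R\to[0,1]$ such that

- $\beta=0$ on $(-\infty,1/4]$ and $\beta=1$ on $[1/2,\infty)$;
- $\kappa=1$ on $[R/2,3R/2]$ and $\operatorname{supp}\kappa\subset[R/4,2R]$.

For a given $k$, abbreviate $r=r_k$, $t=t_k$, $\varepsilon=\varepsilon_r$ and $\delta=\delta_r$. Define

$$a_k(y):=\left(\beta\Big(\frac{\langle x_n^*,y\rangle}{r}\Big)\,\beta\Big(\frac{2\langle\zeta_n^r,y\rangle}{\delta t}\Big)\right)_{n\ge1},\qquad g_k(y):=2\varepsilon t\,\Gamma(a_k(y))\,\kappa(|y|/t).$$

Because $(\zeta_n^r)_n$ is bounded and weak\* null, only finitely many coordinates of $a_k$ are nonzero near any given point. Hence $a_k:X\to c_0$ and $g_k$ are $C^1$.

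Since $\delta t\le r$ and $\delta\le M$, both $\Gamma\circ a_k$ and $\kappa(|\cdot|/t)$ have Lipschitz constants $O(1/(\delta t))$, uniformly in $k$. Consequently $\|g_k'\|\le C\varepsilon/\delta=Cr$, with $C$ independent of $k$. Also $g_k=0$ on $B(0;r/4)$, so $\|g_k'(y)\|\le4C\|y\|$ everywhere.

The support of $g_k$ lies in $\{Rt_k/4\le|y|\le2Rt_k\}$. These sets are disjoint and form a locally finite family in $X\setminus\{0\}$. Thus $g:=\sum_kg_k$ is $C^1$ off $0$, with $0\le g(y)\le4|y|/R$ and $\|g'(y)\|\le4C\|y\|$. By (F2), $g\in C^1(X)$, and $g(y)\le2C\|y\|^2$. Let $S$ be the corresponding set in (b).

*Step 3: reaching the target early.* With the same abbreviations, we claim that

$$T_S(y+te)\le(1-\varepsilon)t\qquad\text{if }y\in Y,\ |y|\le t,\ \|y\|>r.\tag{3.3}$$

Put $s_n:=y+te+(1-\varepsilon)tu_n^r$. Then $|s_n-te|\le(1+M)t\le Rt/2$, so $\kappa(|s_n|/t)=1$. For all large $n$, we have $\langle\zeta_n^r,s_n\rangle\ge\delta t/4$. For infinitely many $n$, we have $\langle x_n^*,y\rangle>r$, and hence $\langle x_n^*,s_n\rangle\ge r/2$.

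For an index $n$ with both properties, the $n$th coordinate of $a_k(s_n)$ is $1$. Therefore

$$g(s_n)=2\varepsilon t\ge t-(1-\varepsilon)^2t\ge\langle\xi,s_n\rangle.$$

So $s_n\in S$, which proves (3.3).

*Step 4: the bump.* By (b), there are $r=1/j$ and a Lipschitz $C^1$ function $\eta$ on $B(0;4r)$ such that $\eta(0)=0$, $\eta'(0)=0$ and $T_S\ge\xi-\eta$ on that ball. Put $\varepsilon=\varepsilon_r$. Among the infinitely many $k$ with $r_k=r$, choose one so large that $t=t_k$ satisfies $\eta(te)<\varepsilon t/2$. Define

$$H(y):=\eta(y+te)+\frac{\varepsilon t+\sup|\eta|}{t^2}\,|y|^2\qquad(y\in Y,\ \|y\|<3r).$$

Then $H$ is Lipschitz and $C^1$, and $H(0)<\varepsilon t/2$. Moreover, $H(y)\ge\varepsilon t$ for $r<\|y\|<3r$. This follows from (3.3) if $|y|\le t$, and from the second term of $H$ if $|y|>t$.

Compose $H$ with a $C^1$ function equal to $1$ on $(-\infty,\varepsilon t/2]$ and to $0$ on $[\varepsilon t,\infty)$, and extend by zero. The result is a Lipschitz $C^1$ bump on $Y$. Its product with a smooth bump on $\mathbb R$ is a Lipschitz $C^1$ bump on $X=Y\oplus\mathbb Re$. □

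For complete spaces, Theorem 3.1 has the following consequence.

**Corollary 3.1** *Let $X$ be a separable Banach space and let $\partial=\partial^V$.*

1. *If $X^*$ is separable or $U$ is compact, then (1.2) holds for every $f$ admissible at $x$.*
2. *If $X^*$ is not separable and $U$ is not weakly compact, then (1.2) fails for some $f=I_S$.*

*In particular, $\partial^Vd_S(x)=\partial^VI_S(x)\cap B^*$ for all closed $S$ and all $x\in S$ if and only if $X^*$ is separable.*

*Proof* Assertion 1 follows from (F1), Remark 2.1 and Theorem 3.1.

For assertion 2, the closed bounded convex set $[0,1]U$ is not weakly compact. By James's theorem [9], some functional $-\xi$ fails to attain its supremum on it. This supremum is positive because the set contains $0$. We may thus assume that $\Im_U(-\xi)=1$, and then $\bigcap_{\varepsilon>0}U_\varepsilon=\emptyset$.

By Kuratowski's theorem, decreasing nonempty closed sets in a complete space have a common point if their measures of noncompactness tend to zero. Hence $\chi(U_\varepsilon)\not\to0$. Together with (F1), this shows that (c) fails.

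Finally, if $X^*$ is not separable, then $X$ is not reflexive and $B$ is not weakly compact. □

*Remark 3.1* The rate in (c) matters, and both outcomes occur for weakly compact sets that are not compact. Embed $\ell_2$ isometrically in $X=C[0,1]$, with orthonormal basis $(e_n)$, and let $\Im_U(-\xi)=1$.

If $U$ is the unit ball of $\ell_2$, then $\chi(U_\varepsilon)$ has order $\sqrt\varepsilon$, so (c) fails. If $U=\{\sum c_ne_n:\sum|c_n|\le1\}$, choose $m$ with $|\langle\xi,e_n\rangle|\le1/2$ for $n>m$. On $U_\varepsilon$ we have $\sum_{n>m}|c_n|\le2\varepsilon$, so (c) holds.

## 4 Quadratic subdifferential of a minimal time function

Given $\xi$ and a symmetric operator $A$, consider the quadric

$$S_A:=\{y\in X:\ \langle\xi,y\rangle\le q_A(y)\}.$$

Since $\xi-q_A\le I_{S_A}$, we have $\xi\in\partial^QI_{S_A}(0)$.

**Theorem 4.1** *Let $X$ be a normed space and let $\Im_U(-\xi)=1$. The following assertions are equivalent.*

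(a) *If $f$ is $\partial^Q$-admissible at $x$ and $\xi\in\partial^Qf(x)$, then $\xi\in\partial^QT^f(x)$.*

(b) *For every symmetric $A$, we have $\xi\in\partial^QT_{S_A}(0)$.*

(c) *For every symmetric $A$, there are a Hilbertian seminorm $p$ and a function $\gamma\ge0$, with $\gamma(\varepsilon)\to0$ as $\varepsilon\to0+$, such that*
$$|\langle Au,y\rangle|\le p(y)+\gamma(\varepsilon)\|y\|\qquad(\varepsilon>0,\ u\in U_\varepsilon,\ y\in X).\tag{4.1}$$

*Moreover, the conditions in (b) and (c) are equivalent for each individual $A$.*

*Proof* The implication (a)⇒(b) is immediate.

**(c)⇒(a).** Apply (2.1) with $\varphi=\xi-q_A$, $\varphi_0=\xi_0-q_{A_0}$ and $\omega(r)=o(r^2)$, as provided by $\xi,\xi_0\in\partial^Qf(0)$. The times occurring there satisfy

$$t=O(\|y\|),\qquad t^2\le2K^2\langle\xi-\xi_0,y\rangle^2+O(\|y\|^4).$$

By (2.3),

$$t+\varphi(y+tu)=\varphi(y)+t\big(\Delta(u)-2\langle Au,y\rangle\big)-t^2q_A(u).$$

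For $y\ne0$, put $\varepsilon:=(1+2M\|A\|)\|y\|$. The coefficient of $t$ is nonnegative if $u\notin U_\varepsilon$. If $u\in U_\varepsilon$, it is at least $-2p(y)-2\gamma(\varepsilon)\|y\|$. Using $2tp(y)\le t^2+p(y)^2$, we obtain

$$T^f(y)\ge\langle\xi,y\rangle-q_A(y)-p(y)^2-2K^2(1+M^2\|A\|)\langle\xi-\xi_0,y\rangle^2-o(\|y\|^2).$$

Thus $\xi\in\partial^QT^f(0)$. We used (4.1) only for the operator $A$ in $\varphi$.

**(b)⇒(c).** Fix $A$ and suppose that, for some symmetric $P$,

$$T_{S_A}(y)\ge\langle\xi,y\rangle-q_P(y)-o(\|y\|^2).\tag{4.2}$$

As in [11, Theorem 1.2], the Hilbertian seminorm will come from a dominating quadratic form. Let $Y:=\ker\xi$ and fix $e$ with $\langle\xi,e\rangle=1$. Consider small $r>0$ and

$$z\in Y\cap B,\qquad\sqrt r\le\tau\le1,\qquad u\in U_{r^2}.$$

All estimates below are uniform in $z,\tau,u$. Put

$$y:=r(z+\tau e),\qquad w:=z+\tau(e+u),\qquad t:=r\tau-r^2q_A(w)+r^{5/2}.$$

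For small $r$, we have $0<t\le2r$. The point $s:=y+tu=rw+O(r^2)$ satisfies

$$\langle\xi,s\rangle=r\tau-t+t\Delta(u)=r^2q_A(w)-r^{5/2}+O(r^3),$$

whereas $q_A(s)=r^2q_A(w)+O(r^3)$. Hence $s\in S_A$, and $T_{S_A}(y)\le t$. Comparing this with (4.2) gives

$$q_A(w)\le q_P(z+\tau e)+\rho(r),$$

where $0<\rho(r)\to0$ as $r\to0$.

Set $h:=q_P-q_A$. Choose $D>0$ such that $D^2\ge\|P-A\|$ and $D^2\ge q_P(e)-q_A(e+u)$ for all $u\in U$. Expanding the last displayed inequality yields

$$2\tau\langle Au,z\rangle\le2\tau\langle(P-A)e,z\rangle+h(z)+D^2\tau^2+\rho(r).\tag{4.3}$$

Taking $\tau=\sqrt r$ and letting $r\to0$ shows that $h\ge0$ on $Y$. We may therefore take

$$\tau:=\max\big\{\sqrt{h(z)}/D,\ \sqrt{\rho(r)},\ \sqrt r\big\},$$

which is at most $1$ for small $r$. Divide (4.3) by $2\tau$, apply it to $\pm z$ with $\|z\|=1$, and use homogeneity. We get

$$|\langle Au,z\rangle|\le|\langle(P-A)e,z\rangle|+D\sqrt{h(z)}+o(1)\|z\|\qquad(z\in Y,\ u\in U_{r^2})$$

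as $r\to0$. For arbitrary $y\in X$, write $z:=y-\langle\xi,y\rangle e$. Since $|\langle Au,e\rangle|\le M\|Ae\|$, inequality (4.1) holds for small $\varepsilon$ with

$$p(y)^2:=3\Big(\langle(P-A)e,z\rangle^2+D^2h(z)+M^2\|Ae\|^2\langle\xi,y\rangle^2\Big).\tag{4.4}$$

For the remaining $\varepsilon$, take $\gamma(\varepsilon)=M\|A\|$. □

Letting the dynamics vary gives a property of the space alone.

**Corollary 4.1** *For a Banach space $X$ and $\partial=\partial^Q$, the following assertions are equivalent.*

1. *Formula (1.2) holds for every $U$ and every $f$ admissible at $x$.*
2. *It holds for the distance functions of all closed sets under all equivalent norms.*
3. *It holds for every compact convex $U$ and every $f=I_S$.*
4. *Every symmetric operator $X\to X^*$ factors through a Hilbert space.*

*Proof* If $\|Ay\|\le p(y)$, then $|\langle Au,y\rangle|=|\langle Ay,u\rangle|\le Mp(y)$. Hence 4 implies 1, which implies 2 and 3.

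For the converses, fix a symmetric $A$, a functional $\xi\ne0$, and $Y,e$ as above. Put $B_Y:=Y\cap B$. It suffices to dominate $\sup_{z\in B_Y}|\langle Az,\cdot\rangle|$ by a Hilbertian seminorm, because $X=Y\oplus\mathbb Re$ and $|\langle Ae,\cdot\rangle|$ is itself Hilbertian.

Assume 2. The set $U=B_Y+[-1,1]e$ is the unit ball of an equivalent norm, $\Im_U(-\xi)=1$, and every $U_\varepsilon$ contains $B_Y-e$. Apply (4.1) to $z-e$ and $-e$, and let $\varepsilon\to0$. This gives $|\langle Az,\cdot\rangle|\le2p$ for all $z\in B_Y$.

Assume 3. Let $E\subset Y$ be compact with $0\in E$. The same argument with $U=\overline{\operatorname{conv}}\,E-e$ shows that a Hilbertian seminorm dominates $\sup_{z\in E}|\langle Az,\cdot\rangle|$.

For finite $F\subset B_Y$, let $\nu(F)$ be the infimum of $\sup_Bp$ over the Hilbertian seminorms $p$ that dominate $\max_{z\in F}|\langle Az,\cdot\rangle|$. These numbers are bounded. Otherwise we could choose $\nu(F_j)>j^2$ and obtain a contradiction from the compact set $E=\{0\}\cup\bigcup_jj^{-1}F_j$.

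So there are dominating seminorms $p_F\le C\|\cdot\|$ with $C$ independent of $F$. Direct the sets $F$ by inclusion. By Tychonoff's theorem, a subnet of $(p_F)$ converges pointwise, and its limit is the required Hilbertian seminorm. □

*Remark 4.1* By [11, Corollary 1.3, Theorems 1.6 and 3.3], assertion 4 holds in spaces of type 2, in $c_0$, and in every space $C(K)$. It holds in an infinite-dimensional $L_p(\mu)$ exactly when $2\le p\le\infty$. Together with Corollary 3.1, this proves the independence stated in the introduction.

Theorem 4.1 also has a quantitative form in finite dimensions. The proximal estimate in [16] is independent of the dimension, but the corresponding quadratic form cannot be bounded independently of it.

**Corollary 4.2** *Let $U=B$, $\|\xi\|=1$, and let $A$ be symmetric with $\|A\|\le1$.*

1. *If $\dim X=n$, then (4.2) holds for some $P$ with $\|P\|\le1+3\sqrt n$.*
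2. *If $X=\ell_1^n$ and $n=2^m$, then $\xi$ and $A$ can be chosen so that every $P$ in (4.2) satisfies $\|P\|\ge\sqrt n/6-4$.*
3. *If $X=\ell_1$, then $\xi$ and $A$ can be chosen so that $\xi\notin\partial^Qd_{S_A}(0)$.*

*Proof* (1) Let $t:=d_{S_A}(y)\le\|y\|$, and choose $u\in B$ with $y+tu\in S_A$. Then

$$\langle\xi,y\rangle-t\le q_A(y+tu)\le q_A(y)+3t\|y\|.$$

Solving for $t$ gives

$$t\ge\langle\xi,y\rangle-q_A(y)-3|\langle\xi,y\rangle|\,\|y\|-O(\|y\|^3).$$

By John's theorem, there is a Euclidean norm $p$ with $\|\cdot\|\le p\le\sqrt n\,\|\cdot\|$. It suffices to take

$$q_P(y):=q_A(y)+\tfrac32\big(\sqrt n\,\langle\xi,y\rangle^2+p(y)^2/\sqrt n\big).$$

(2) Let $\xi=(1,\dots,1)$, and let $A=(w_{ij})$ be the Sylvester–Hadamard matrix of order $n$. It is symmetric, has entries $\pm1$, and has Euclidean operator norm $\sqrt n$. As an operator from $\ell_1^n$ to $\ell_\infty^n$, it has norm $1$.

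In the proof of Theorem 4.1, take $e=e_1$ and $D^2=\|P\|+4$. Then (4.4) gives $p\le6D^2\|\cdot\|$. Every slice contains all the vectors $-e_i$, so $|\langle Ae_i,\cdot\rangle|\le p$ for every $i$.

We finish with a classical estimate from factorization theory; see [14] for background. By the Riesz theorem, $w_{ij}=(a_i,b_j)$ for vectors in a Hilbert space with $\|a_i\|\le1$ and $\|b_j\|=p(e_j)$. Consequently

$$n^2=\sum_{i,j}w_{ij}(a_i,b_j)\le\sqrt n\,\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}\le n^{3/2}\max_jp(e_j).\tag{4.5}$$

Thus $\sqrt n\le6(\|P\|+4)$.

(3) Take $\xi=(1,1,\dots)$, and let $A$ be block diagonal with the Sylvester–Hadamard matrices of orders $2,4,8,\dots$ as blocks. If (4.1) held, then (4.5), applied to each block, would give $\sup_jp(e_j)=\infty$. This contradicts the continuity of $p$. □

*Remark 4.2* Hypothesis (H2) cannot be omitted from either theorem. Let $X=\ell_1\times\mathbb R$ with the maximum norm, $U=\{(0,-1)\}$, and $\langle\xi,(z,\lambda)\rangle=\lambda$. Both conditions (c) hold because $U$ is a singleton. For $0<L<1$, put

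$$f(z,\lambda):=\max\{\lambda-\lambda^2,\,-L\|z\|\}+I_{(-\infty,0]}(\lambda).$$

Then (H1) holds at $0$, and $\xi\in\partial^Vf(0)\cap\partial^Qf(0)$. Taking $t=L\|z\|/2$ in (1.1) gives $T^f(z,0)\le-L^2\|z\|^2/4$ for $\|z\|\le1$. Hence $\xi\in\partial^VT^f(0)$ would produce a $C^1$ bump on $\ell_1$, and $\xi\in\partial^QT^f(0)$ would produce an equivalent inner product norm. Neither exists.
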